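# Total Collapsibility of CG–Regressions

Claude

*Autonomous unpublished manuscript*

Running title: Total collapsibility

ABSTRACT: Call a CG–regression totally collapsible if all its margins are CG–regressions or, equivalently, if it decomposes into univariate CG–regressions in every order. We find all such regressions when each discrete response is regular, meaning that its slopes given the other discrete responses are either equal or affinely independent over the rationals. Binary responses are always regular. The discrete responses then split into independent blocks governed by Latin hypercubes and a part unrelated to the covariates, and only the margins that omit one or two responses need to be checked. For two discrete responses, one of which has affinely independent slopes, total collapsibility makes the marginal logits of that response a rational multiple of its conditional logits, up to relabelling. Every rational factor in $[0,1]$ occurs. Without regularity no margin constrains any other: the categories of any CG–regression with discrete responses can be subdivided so that exactly a prescribed family of proper margins are CG–regressions.

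*Keywords:* attenuation, decomposability, Latin hypercubes, logistic regression, projective exponential families

## 1 Introduction

The dependence of two discrete responses $I$ and $J$ on a continuous covariate $X$ can be modelled by a joint logistic regression, or by two successive logistic regressions with either response taken first. Didelez and Edwards (2004, § 4) point out that these three models differ. This paper asks what they have in common. More generally, which CG–regressions can be decomposed into univariate CG–regressions in *every* order?

Didelez and Edwards, extending Frydenberg (1990), give graphical conditions under which all distributions in a model can be collapsed or decomposed. Our question concerns single distributions, and one might expect the answer to be some form of conditional independence. It is not. Let $N$ take the values $0,\dots,5$ with probabilities proportional to $t^N$, where $t=e^x$, and put $I=N \bmod 2$ and $J=N \bmod 3$. The joint probabilities are proportional to

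$$
\begin{array}{c|ccc|c}
 & J=0 & J=1 & J=2 & \text{sum}\\ \hline
I=0 & 1 & t^4 & t^2 & 1+t^2+t^4\\
I=1 & t^3 & t & t^5 & t(1+t^2+t^4)\\ \hline
\text{sum} & 1+t^3 & t(1+t^3) & t^2(1+t^3) &
\end{array}
\tag{1}
$$

The joint, marginal and conditional regressions are all logistic, although no conditional independence holds. The underlying identity is a classical example of non-unique factorisation of polynomials with non-negative coefficients (Nakayama and Hashimoto, 1950).

That loglinear regressions usually lose their form under marginalisation is well known; see Liang et al. (1992) and, for exact formulae with binary variables, Stanghellini and Doretti (2019). Glonek and McCullagh (1995) make the margins logistic by construction, at the cost of the conditional regressions. Closest to our work, Shalizi and Rinaldo (2013) show that discrete exponential families are consistent under marginalisation exactly when their sufficient statistics have separable increments. This gives one condition for each margin. We study the simultaneous solutions of these conditions, which to our knowledge have not been described even for binary variables.

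In § 2 we fix notation and give the criterion for a single margin. Two responses are treated in § 3, where Theorem 1 shows that attenuation is rational. The main result, Theorem 2 in § 4, classifies the totally collapsible regressions with regular responses. In § 5, Theorem 3 shows that without regularity every pattern of collapsibility occurs. An open question is stated in § 6.

## 2 Basic notions

The responses are indexed by $\mathcal V=\Delta\cup\Gamma$. We write $I=(I_v)_{v\in\Delta}$ for the discrete ones, where $I_v$ has $m_v\ge2$ levels, and $Y$ for the continuous ones. For $A\subseteq\mathcal V$, the corresponding subvectors are $I_A$ and $Y_A$. The covariate $X$ ranges over $\mathbb R^q$, $q\ge1$, and independence given $X$ means independence at every $x$. Discrete covariates are suppressed, since the results apply within each of their levels.

### 2.1 CG–regressions and slopes

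Let $\mathcal Q$ be the space of real polynomials in $x$ of degree at most two with no constant term. In a CG–regression (Lauritzen and Wermuth, 1989),

$$
p(i\mid x)\propto z(i)=w(i)\,e^{s(i)},\qquad w(i)>0,\quad s(i)\in\mathcal Q, \tag{2}
$$

and $Y$ given $(i,x)$ is normal, with mean affine in $x$ and a positive definite covariance matrix depending only on $i$. Conditioning on some of the responses again gives a CG–regression.

We call $s(i)$ the *slope* of cell $i$. A constant plus a slope is a *predictor*. In the homogeneous case the slopes can be taken linear, and our constructions preserve this.

**Lemma 1** *The functions $e^s$, $s\in\mathcal Q$, are linearly independent.*

**Proof:** Given distinct $s_1,\dots,s_k$, choose $x_0$ at which their values differ. Each difference $s_j(tx_0)-s_l(tx_0)$, $j\ne l$, is a non-constant polynomial in $t$. Hence in any non-trivial linear combination one term dominates as $t\to\infty$. ∎

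A finite sum $F=\sum_k w_ke^{s_k}$ with all $w_k>0$ therefore determines the set of its slopes, which we call its *spectrum*, $\operatorname{sp}F$. Two such sums are *similar* if their ratio is $we^s$ with $w>0$ and $s\in\mathcal Q$. The spectra of similar sums are translates of each other.

### 2.2 Collapsibility of a single regression

A CG–regression is *collapsible onto* $A$, or *over* $\mathcal V\setminus A$, if $(I_A,Y_A)$ follows a CG–regression given $X$. This is taken to hold for $A=\emptyset$. Write $z(i_A)$ for the sum of $z(i)$ over the discrete responses outside $A$.

**Lemma 2** *A CG–regression is collapsible onto $A$ if and only if (i) $Y_A\perp\!\!\!\perp I_{\Delta\setminus A}\mid(I_A,X)$, and (ii) the sums $z(i_A)$ are all similar.*

**Proof:** Given $(i_A,x)$, the distribution of $Y_A$ is a finite normal mixture with positive weights. Such a mixture determines its distinct components (Yakowitz and Spragins, 1968). So it is normal exactly when the components coincide, which is (i), and it then has the required form. Condition (ii) says that $p(i_A\mid x)$ has the form (2). ∎

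The lemma is essentially known. Condition (i) follows Frydenberg (1990, Lemma 4.1), and (ii), read with Lemma 1, is the condition of separable increments with weights allowed.

It differs from Lemma 6 of Didelez and Edwards (2004), according to which a regression of $(I,J)$ on $X$ is collapsible over $J$ only if $I\perp\!\!\!\perp J\mid X$ or $J\perp\!\!\!\perp X\mid I$. Table (1) shows that this necessity fails for single distributions, because the terms of similar sums can be matched in a different order in different rows. The example does not contradict their theorems on whole models.

### 2.3 Total collapsibility

**Definition:** A CG–regression is *totally collapsible* if it is collapsible onto every $A\subseteq\mathcal V$.

**Lemma 3** *For a CG–regression the following hold.*

*(i) If it is collapsible over each single discrete response, then $Y\perp\!\!\!\perp I\mid X$.*

*(ii) If $Y\perp\!\!\!\perp I\mid X$, it is collapsible onto $A$ exactly when the regression of $I$ is collapsible onto $A\cap\Delta$.*

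*(iii) It is totally collapsible if and only if, in every ordering of $\mathcal V$, each response follows a CG–regression given $X$ and its predecessors.*

**Proof:** In (i), Lemma 2 shows that the distribution of $Y$ given $(i,x)$ depends on no coordinate of $i$. Part (ii) is immediate from Lemma 2.

In (iii), necessity follows by conditioning in the margins. For sufficiency, first place the continuous responses at the start of the ordering. Then $Y$ is normal given $x$, so $Y\perp\!\!\!\perp I\mid X$ by the mixture argument. Next, for $v\in A\subseteq\Delta$, start with $A\setminus\{v\}$ followed by $v$. This shows that $z(i_A)$ and $z(i'_A)$ are similar when $i_A$ and $i'_A$ differ only at $v$. By transitivity they are always similar. ∎

**Examples:**

1. Let the responses in $S\subseteq\Delta$ all have $m$ levels. A *Latin hypercube* is a function $L(i_S)\in\{1,\dots,m\}$ that is bijective in each argument when the others are fixed. We call $S$ a *Latin block* if
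$$
p(i_S\mid x)\propto\exp\psi_{L(i_S)}(x) \tag{3}
$$
for a Latin hypercube $L$ and predictors $\psi_1,\dots,\psi_m$. Every proper margin is uniform, so (3) is totally collapsible. For $|S|=1$ it is an arbitrary logistic regression.

2. Let the $m_v$ be pairwise coprime. Let $N\in\{0,\dots,\prod_v m_v-1\}$ have probabilities proportional to $e^{Nx}$, and put $I_v=N\bmod m_v$. By the Chinese remainder theorem, $I_A$ is equivalent to the residue $r$ of $N$ modulo $\prod_{v\in A}m_v$. Its probabilities are proportional to $e^{rx}$, so this regression is also totally collapsible.

The second example relies on integer relations between slopes, which motivates the following terms. A *$v$–line* is a set of $m_v$ cells that agree outside $v$. Slopes $d_1,\dots,d_m$ are *affinely independent* if $\sum r_kd_k=0$ and $\sum r_k=0$, with all $r_k$ **rational**, imply that every $r_k$ is zero.

**Definitions:** A discrete response $v$ is

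1. *inert* if the slopes on each $v$–line are equal;
2. *free* if the slopes on each $v$–line are affinely independent;
3. *regular* if on each $v$–line the slopes are equal or affinely independent.

Binary responses are always regular. Freeness does not require many covariates: the slopes $0,x,\sqrt2\,x$ are affinely independent, whereas $0,x,2x$ are not. If the regression is collapsible over $v$, all $v$–lines have the same spectrum up to translation, so a regular $v$ is then either inert or free.

## 3 Two discrete responses

Throughout this section $I$ and $J$ are single responses with $m$ and $n$ levels, and the table $z_{ij}=w_{ij}e^{s_{ij}}$ is totally collapsible. By Lemma 2,

$$
\sum_j z_{ij}=\alpha_ie^{a_i}B,\qquad \sum_i z_{ij}=\gamma_je^{c_j}D, \tag{4}
$$

with $\alpha_i,\gamma_j>0$, slopes $a_i,c_j$, and sums $B,D$ as in § 2.1.

We use $\mathbb Q$–linear maps $\ell:\mathcal Q\to\mathbb R$. Only the rational span of finitely many slopes matters, and a map given on a subspace can be extended to this span. For a given $\ell$, call a row, column or cell *top* if it maximises $\ell(a_i)$, $\ell(c_j)$ or $\ell(s_{ij})$, respectively. A point of a spectrum is top if it maximises $\ell$ on that spectrum.

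**Lemma 4** *The following are equivalent: the cell $(i,j)$ is top; row $i$ is top and $s_{ij}-a_i$ is top in $\operatorname{sp}B$; column $j$ is top and $s_{ij}-c_j$ is top in $\operatorname{sp}D$. In particular, there are at least as many top rows as top points of $\operatorname{sp}D$.*

**Proof:** In each row, $s_{ij}-a_i$ runs through the whole of $\operatorname{sp}B$. Hence $\max\ell(s_{ij})=\max\ell(a_i)+\max_{\operatorname{sp}B}\ell$, and likewise for columns. This gives the equivalences. In a top column, each top point of $\operatorname{sp}D$ occurs in some cell, and these cells lie in different top rows. ∎

**Lemma 5** *If $I$ is free, there are predictors $\psi_1,\dots,\psi_m$, permutations $\pi_1,\dots,\pi_n$ and a rational $\lambda\ge0$ such that*

$$
p(i\mid j,x)\propto\exp\psi_{\pi_j(i)}(x),\qquad p(i\mid x)\propto\exp\{\lambda\psi_i(x)\}. \tag{5}
$$

**Proof:** Each column has $m$ distinct slopes, so $D=\sum_{k=1}^m\exp\psi_k$, where $\psi_k=\delta_k+d_k$ with $\delta_k$ real and the $d_k$ affinely independent. By Lemma 1,

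$$
z_{ij}=\gamma_je^{c_j}\exp\psi_{\pi_j(i)}
$$

for permutations $\pi_j$. This is the first half of (5).

Let $W$ consist of the sums $\sum r_kd_k$ with rational $r_k$ adding to zero. If some $a_i-a_1$ lay outside $W$, we could choose $\ell$ vanishing on $W$ but not at $a_i-a_1$. All $m$ points $d_k$ would be top but not all rows, contrary to Lemma 4. Thus $a_i-a_1=\sum_kr_{ik}d_k$, for unique rationals with $\sum_kr_{ik}=0$.

Fix $k$ and define $\ell(\sum_hr_hd_h)=-r_k$ on $W$. The $m-1$ points $d_h$, $h\neq k$, are top, so at least $m-1$ rows attain $\mu_k=\min_ir_{ik}$. The matrix $(r_{ik}-\mu_k)$ is therefore non-negative with at most one non-zero entry in each column. All its row sums equal $\lambda=-\sum_k\mu_k$, so it is $\lambda$ times a permutation matrix. After renumbering the $\psi_k$,

$$
a_i-a_h=\lambda(d_i-d_h)\quad\text{for all } i,h. \tag{6}
$$

For the intercepts, use affine independence to choose $\ell$ so that $\delta_k+\ell(d_k)$ does not depend on $k$. The substitution $e^s\mapsto e^{\ell(s)}$ is well defined by Lemma 1 and respects sums and products. It turns the table into a positive numerical table that is constant within each column, and so has equal row sums. By (4), $\log\alpha_i+\ell(a_i)$ does not depend on $i$. With (6) this gives $\log\alpha_i-\log\alpha_h=\lambda(\delta_i-\delta_h)$, completing (5). ∎

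Suppose now that $I$ is free and $\lambda>0$. Put $g=d_2-d_1$ and take any $\ell$ whose top points in $\operatorname{sp}D$ are exactly $d_1$ and $d_2$. By (6) the top rows are 1 and 2. By Lemma 4, $\pi_j$ preserves $\{1,2\}$ in each top column $j$, and the top cells are exactly the first two cells of the top columns.

For each top column draw an *arrow* in $\operatorname{sp}B$ from $s_{2j}-a_2$ to $s_{1j}-a_1$. Call it *straight* if $\pi_j(1)=1$ and *crossed* otherwise. A straight arrow has displacement $(\lambda-1)g$, and a crossed one has displacement $(\lambda+1)g$.

**Lemma 6** *The arrows contain a directed cycle through distinct points, possibly a loop. If a directed cycle has $n_0$ straight and $n_1$ crossed arrows, then $\lambda=(n_0-n_1)/(n_0+n_1)$.*

**Proof:** The head of an arrow is top in $\operatorname{sp}B$. It equals $s_{2j'}-a_2$ for some $j'$, and the cell $(2,j')$ is top by Lemma 4. Thus every head is also a tail, and a cycle exists. Its displacements add to zero, so $n_0(\lambda-1)+n_1(\lambda+1)=0$. ∎

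**Theorem 1** *Let the regression of $(I,J)$ be totally collapsible, with $I$ free. Then (5) holds, and*

*(i) $\lambda=(n_0-n_1)/(n_0+n_1)$ for integers $n_0\ge n_1\ge0$ with $1\le n_0+n_1\le n$;*

*(ii) $\lambda=1$ if and only if $I\perp\!\!\!\perp J\mid X$;*

*(iii) if $0<\lambda<1$, then $J$ is not regular.*

*Conversely, for any predictors $\psi_k$ with affinely independent slopes, every rational $\lambda\in[0,1]$ occurs for some $n$. If $m=2$, every value in (i) occurs with the given $n$.*

**Proof:** Part (i) follows from Lemma 6, or with $n_0=n_1=1$ if $\lambda=0$. If $0<\lambda<1$, the cycle has $n_0>n_1\ge1$. It passes through at least three points whose differences are rational multiples of $g$. The slopes in a row are thus neither equal nor affinely independent, which proves (iii).

If $\lambda=1$, the vector $p(\cdot\mid x)$ is a mixture, with positive weights, of the vectors $p(\cdot\mid j,x)$, each a rearrangement of it. By strict convexity of the squared Euclidean norm they all equal it. Conversely, under independence $\{\lambda d_k\}$ is a translate of $\{d_k\}$, so $\lambda=1$. This proves (ii).

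For the converse let $\lambda=r/h$ with integers $0\le r\le h$, $h\ge1$, and put $t_k=\exp(\psi_k/h)$. For the moment treat the $t_k$ as indeterminates. For $i\ne k$, the polynomial $[l]_{ik}=(t_i^l-t_k^l)/(t_i-t_k)$ has non-negative coefficients. Define a symmetric matrix $G$ by

$$
G_{ik}=t_i^rt_k^r\,\frac{[h-r]_{ik}}{[h]_{ik}}\quad(i\ne k),\qquad
G_{ii}=t_i^r+\sum_{k\ne i}t_k^h\,\frac{[r]_{ik}}{[h]_{ik}} .
$$

For $i\neq k$ we have

$$
G_{ik}+t_k^h\frac{[r]_{ik}}{[h]_{ik}}=t_k^r,\qquad G_{ik}(t_k^h-t_i^h)=t_i^rt_k^h-t_i^ht_k^r .
$$

Summing over $k$ gives

$$
\sum_kG_{ik}=\sum_kt_k^r,\qquad \sum_kG_{ik}t_k^h=t_i^r\sum_kt_k^h. \tag{7}
$$

Let $R=\prod_{i<k}[h]_{ik}$. The entries of $RG$ are polynomials, and the coefficient matrix of each monomial is non-negative with all row and column sums equal. By Birkhoff's theorem, such a matrix is a non-negative combination of permutation matrices. Hence

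$$
RG_{ik}=\sum_{j:\ \pi_j(i)=k}g_j
$$

for finitely many permutations $\pi_j$ and monomials $g_j$ with positive coefficients. Set $z_{ij}=g_jt^h_{\pi_j(i)}$. The column sums are $g_j\sum_kt_k^h$, and by (7) the row sums are $t_i^rR\sum_kt_k^h$. So the table is totally collapsible and satisfies (5).

Finally let $m=2$ and $t=\exp(\psi_2-\psi_1)$. Take a closed walk $(\beta_j)$ on the real line with $n_0$ steps $\lambda-1$ and $n_1$ steps $\lambda+1$. The table $z_{1j}=t^{\beta_j}$, $z_{2j}=t^{\lambda+\beta_{j-1}}$ has conditional odds $t^{\pm1}$ and marginal odds $t^\lambda$. Splitting a column into proportional parts brings the number of columns up to $n$. ∎

Wang and Louis (2003) obtain any attenuation factor in $(0,1)$ by integrating out a continuous random intercept. In Theorem 1 the omitted variable is itself a logistic response, and the factor is restricted to a finite list determined by its number of levels. In table (1) the conditional log odds of $I$ are $3x,-3x,3x$ and the marginal log odds is $x$, so $\lambda=1/3$.

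Latin squares produce dependence by giving several cells the same slope. Without such ties, an arithmetic condition on $n$ appears.

**Corollary 1** *A totally collapsible $m\times n$ table with $I$ free, with all $mn$ slopes distinct, and with $I$ and $J$ dependent given $X$ exists if and only if $m=2$ and $n$ is not a power of two.*

**Proof:** In such a table $\lambda\ne1$ by dependence, and $\lambda\ne0$ since otherwise all rows would have the same spectrum. As rows 1 and 2 share no slope,

$$
\text{no two points of }\operatorname{sp}B\text{ differ by }a_2-a_1=\lambda g. \tag{8}
$$

Suppose $m\ge3$. Choose $\ell'$ with top points exactly $d_1,d_2,d_3$, and $\ell''$ with top points exactly $d_1,d_2$. Draw the arrows for $\ell=\ell'+\epsilon\ell''$, with $\epsilon>0$ so small that every column that is top for $\ell$ is top for $\ell'$. In these columns $\pi_j$ preserves both $\{1,2,3\}$ and $\{1,2\}$, so $\pi_j(3)=3$. The cycle of Lemma 6 contains a straight arrow $j$ followed by a crossed arrow $j'$, whence $c_j+d_1-a_1=c_{j'}+d_1-a_2$. Then $s_{3j'}-s_{3j}=a_2-a_1$, contradicting (8).

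So $m=2$, and we take $\ell=0$. Each point of $\operatorname{sp}B$ is the head of one arrow and the tail of one, so the $n$ arrows form disjoint cycles. Write $\lambda=r/h$ in lowest terms. By Lemma 6, $h$ divides the length of every cycle, and hence divides $n$.

List the points $b_k$ of one cycle periodically, so that $b_{k+1}-b_k=(\lambda+\epsilon_k)g$ with $\epsilon_k=\pm1$. Then $b_{k+h}-b_k=\nu_kg$, where

$$
\nu_k=r+\epsilon_k+\dots+\epsilon_{k+h-1}.
$$

The integers $\nu_k$ have the parity of $r+h$ and add to zero over a period, and $\nu_{k+1}-\nu_k=\epsilon_{k+h}-\epsilon_k\in\{0,\pm2\}$. If $r+h$ were odd, there would be a $k$ with $\nu_k=1$ and $\nu_{k+1}=-1$. Then $\epsilon_k=1$ and $b_{k+1}-b_{k+h}=\lambda g$, contradicting (8). Hence $r$ and $h$ are both odd, and $h\ge3$ is an odd divisor of $n$.

Conversely, let $n=hn'$ with $h\ge3$ odd. Take Example 2 of § 2.3 with moduli 2 and $h$, for which $\lambda=1/h$. Replace $J$ by $(J,J')$, where $J'$ is independent of $(I,J)$ given $X$ and has slopes $2hkx$, $k=0,\dots,n'-1$. ∎

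## 4 Total collapsibility with regular responses

We return to any number of responses. Theorem 1(iii) leaves two possibilities for each pair.

**Lemma 7** *Let all responses be discrete, let $u$ be free and let $v\ne u$ be regular. Suppose that the regression is collapsible over $\{u\}$, $\{v\}$ and $\{u,v\}$. Then either*

*(i) $I_u\perp\!\!\!\perp I_v\mid(I_{\Delta\setminus\{u,v\}},X)$, or*

*(ii) $v$ is free, $m_u=m_v$, and $p(i_{\Delta\setminus\{u\}}\mid x)=p(i_{\Delta\setminus\{v\}}\mid x)$ for all $i$ and $x$.*

**Proof:** Fix a value $k$ of the remaining responses. The table with rows $i_u$ and columns $i_v$ is totally collapsible, and by Theorem 1 its factor $\lambda(k)$ is 0 or 1.

In the notation (4), the total of this table is $B\sum_i\alpha_ie^{a_i}$. As $k$ varies the totals are similar, by collapsibility over $\{u,v\}$. The sums $B$ are also similar, by collapsibility over $\{v\}$. Hence the sums $\sum_i\alpha_ie^{a_i}$ are similar. Their spectrum has one point if $\lambda(k)=0$ and $m_u$ points if $\lambda(k)=1$, so $\lambda(k)$ does not depend on $k$.

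If $\lambda=1$, Theorem 1(ii) gives (i). Suppose $\lambda=0$. The spectrum of the total is then a translate of $\operatorname{sp}B$, and it contains the $m_u\ge2$ slopes of a column. So $v$ is not inert and must be free. Now apply Theorem 1 with $u$ and $v$ exchanged. The factor is again 0 or 1, and it is 0 because $I_u$ and $I_v$ are dependent given $k$ and $X$. The spectrum of the total therefore has both $m_v$ and $m_u$ points. By (5), each of $I_u$ and $I_v$ is uniform given $(k,x)$, so both probabilities in (ii) equal $p(k\mid x)/m_u$. ∎

We can now prove the main result.

**Theorem 2** *For a CG–regression whose discrete responses are all regular, the following are equivalent:*

*(i) It is totally collapsible.*

*(ii) It decomposes into univariate CG–regressions in every order.*

*(iii) It is collapsible over every set of one or two discrete responses.*

*(iv) There is a partition $\Delta=S_0\cup S_1\cup\dots\cup S_r$, with $S_0$ possibly empty, such that $Y,I_{S_0},\dots,I_{S_r}$ are mutually independent given $X$, the distribution of $I_{S_0}$ does not depend on $x$, and $S_1,\dots,S_r$ are Latin blocks.*

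**Proof:** Lemma 3 gives the equivalence of (i) and (ii), and (i) clearly implies (iii). Under (iv) every margin is a product of independent CG–regressions, so (i) holds.

Assume (iii). By Lemma 3, $Y\perp\!\!\!\perp I\mid X$ and we may discard $Y$. Let $S_0$ be the set of inert responses; all others are free. Join two free responses when they satisfy Lemma 7(ii), and let $S_1,\dots,S_r$ be the connected components.

Let $S$ be one of them. For $u\in S$ and $v\notin S$, Lemma 7(i) holds. For positive distributions the pairwise Markov property implies the global one (Lauritzen, 1996, Theorem 3.7), so $I_S\perp\!\!\!\perp I_{\Delta\setminus S}\mid X$. This gives the mutual independence in (iv). Moreover, $p(i_{S_0}\mid x)=p(i_{S_0}\mid i_{\Delta\setminus S_0},x)$, and changing an inert coordinate never changes a slope. So this distribution does not depend on $x$.

It remains to show that $S$ is a Latin block. By connectedness its members have a common number $m$ of levels, and $p(i_{\Delta\setminus\{u\}}\mid x)$ is the same function of $(i,x)$ for all $u\in S$. This function therefore involves no coordinate in $S$. Fixing $u\in S$, we see that $I_{S\setminus\{u\}}$ is uniform, so

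$$
p(i_S\mid x)=m^{1-|S|}\,p(i_u\mid i_{\Delta\setminus\{u\}},x).
$$

The sums over the $u$–lines are similar and each has $m$ distinct slopes. By Lemma 1, the last factor is $\exp\psi_L/\sum_k\exp\psi_k$, for fixed predictors $\psi_1,\dots,\psi_m$ with distinct slopes and an index $L$ depending on the cell. The display shows that $L$ depends only on $i_S$. Each $v\in S$ is free, so $L$ takes $m$ different values as $i_v$ varies. Hence $L$ is a Latin hypercube. ∎

Thus, for $K$ regular discrete responses, at most $K(K+1)/2$ margins decide the collapsibility of all $2^K$. With two levels the only Latin hypercubes are parity functions, and no assumption on the slopes is needed.

**Corollary 2** *(i) A CG–regression of binary responses $\sigma_v=\pm1$ is totally collapsible if and only if*

$$
p(\sigma\mid x)\propto p_0(\sigma_{S_0})\exp\Big\{\sum_{k=1}^r\theta_k(x)\prod_{v\in S_k}\sigma_v\Big\}
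$$

*for a partition $S_0,\dots,S_r$, a positive function $p_0$ and predictors $\theta_k$.*

*(ii) Suppose every discrete response is regular and its marginal distribution depends on $x$. Then the regression is totally collapsible if and only if $Y$ and the single responses $I_v$ are mutually independent given $X$.*

**Proof:** Part (i) restates Theorem 2(iv). In (ii), $S_0$ must be empty, and a Latin block with two or more members is excluded because its univariate margins are uniform. ∎

**Examples:**

For binary $I$ and $J$, the three models of the introduction share exactly three families. These are the distributions with $I\perp\!\!\!\perp J\mid X$, those that do not depend on $x$, and those with $p(i,j\mid x)\propto\exp\{\theta(x)ij\}$, $i,j=\pm1$. The last is the two-variable case of the Ising chain discussed by Shalizi and Rinaldo (2013).

The pairs in Theorem 2(iii) cannot be dropped. On $\{0,1\}^3$ let $p(i\mid x)\propto t^{|i_1+i_2+i_3-1|}$ with $t=e^x$. The sum over every line is similar to $1+t$, so all three bivariate margins are logistic. But the sums for $i_1=0$ and $i_1=1$ are $2(1+t)$ and $(1+t)^2$. By symmetry, no univariate margin is logistic.

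## 5 Arbitrary responses

Without regularity one might still hope for some implication between margins. For instance, the sets onto which a graphical loglinear model collapses are closed under intersection (Madigan and Mosurski, 1990). For single regressions no such rule holds.

A *refinement* of a regression of $I$ on $X$ is a regression of responses $\tilde I_v=(I_v,R_v)$, with each $R_v$ finite, under which $I$ has its original distribution given $X$. It only subdivides the categories of each response.

**Theorem 3** *Consider any CG–regression with $K\ge2$ responses, all discrete, and any family $\mathcal F$ of non-empty proper subsets of $\Delta$. There is a refinement that is a CG–regression and is collapsible onto a non-empty proper subset $A$ if and only if $A\in\mathcal F$. In particular, there is a totally collapsible refinement.*

Letting every response record the whole of $I$ would make all margins logistic, but it creates empty cells, which (2) forbids. We blur such records with added noise and distribute them by the standard device of additive secret sharing.

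**Proof:** We construct a finite probability space with measure $P$ and a random slope $T\in\mathcal Q$. The distribution at $x$ is $P_x\propto e^{T(x)}P$. If $T'$ is a function of a random variable $Z$, and $T-T'$ is independent of $Z$ under $P$, then

$$
P_x(Z=\zeta)\propto P(Z=\zeta)\exp\{T'(\zeta)(x)\}. \tag{9}
$$

*Step 1: messages.* Let $P(I=i)\propto w(i)$ and $T_0=s(I)$, and fix a non-zero linear $g\in\mathcal Q$. We define a *message* $M_A$ for each non-empty $A\subseteq\Delta$, in order of size. Let $H_A$ consist of $I_A$ and the messages of the non-empty proper subsets of $A$. Stage $k=1,\dots,K-1$ has three parts.

(a) For each $A\notin\mathcal F$ of size $k$, take a fair bit $\eta_A\in\{0,1\}$ and a bit $M_A$ that equals it with probability $2/3$, whichever value it has. These pairs are independent of each other and of the past. Put $U_k=T_{k-1}+g\sum_A\eta_A$, summing over these sets.

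(b) Take $E_k$ independent of the past and uniform on $\{-s:P(U_k=s)>0\}$. Put $T_k=U_k+E_k$.

(c) For each $A\in\mathcal F$ of size $k$, draw $M_A$ afresh from the conditional distribution of $U_k$ given the realised $(H_A,T_k)$. These draws are independent given the past.

Finally put $T=T_{K-1}$ and $M_\Delta=T$.

Since $T-T_0$ is independent of $I$, (9) shows that $I$ has the distribution (2) under $P_x$.

Let $A\in\mathcal F$ have size $k$. By (c), $(H_A,M_A,T_k)$ has the same distribution as $(H_A,U_k,T_k)$, so $T_k-M_A$ is independent of $(H_A,M_A)$. The difference $T-T_k$ is independent of the first $k$ stages. Hence $T-M_A$ is independent of $(H_A,M_A)$, and (9) gives

$$
P_x(H_A=h,\,M_A=\mu)\propto P(H_A=h,\,M_A=\mu)\,e^{\mu(x)}. \tag{10}
$$

This also holds for $A=\Delta$.

For a proper $A\notin\mathcal F$, the pair $(\eta_A,M_A)$ is independent of $(H_A,\,T-g\eta_A)$ under $P$. Hence

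$$
\frac{P_x(H_A=h,\,M_A=1)}{P_x(H_A=h,\,M_A=0)}=\frac{1+2e^{g(x)}}{2+e^{g(x)}}. \tag{11}
$$

This function is not constant and lies between $1/2$ and $2$, so it is not of the form $we^s$.

*Step 2: compatibility.* Call $\mu$ *admissible* for $(A,h)$ if $P(H_A=h,M_A=\mu)>0$. Suppose that given values of $I$ and of all messages for sets of size less than $k$ have positive probability. Choose an admissible value for each set of size $k$. We claim that the enlarged assignment has positive probability.

For $k=K$ this is the definition. For $k<K$, the event $T_k=0$ has the same positive probability whatever happened before (b), and so is independent of all of it. With positive probability, therefore, the given values occur, the bits in (a) take the chosen values, and $T_k=0$. Each $M_A$ in (c) is then drawn from the distribution of $U_k$ given $H_A$ alone, which is also that of $M_A$ given $H_A$. Every admissible value is thus possible, and the draws are independent. This proves the claim.

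*Step 3: sharing.* Let $N$ exceed the number of values of every message. For each $A$ and each possible value $h$ of $H_A$, fix a map $\phi_{A,h}$ from $\mathbb Z_N$ onto the admissible values. Given everything so far, and independently for different $A$, draw *shares* $(R_{A,v})_{v\in A}$ uniformly from the vectors in $\mathbb Z_N^A$ with

$$
\phi_{A,H_A}\Big(\sum_{v\in A}R_{A,v}\Big)=M_A. \tag{12}
$$

Any proper subvector of these shares is uniform, whatever happened before. Let $R_v=(R_{A,v})_{A\ni v}$ and $\tilde I_v=(I_v,R_v)$.

From any combination of levels of the $\tilde I_v$, we can decode the messages by (12) in order of size. By Step 2 the decoded assignment has positive probability at every stage. So every cell of the refined table has positive probability.

Likewise a value $\tilde\imath_A$ of $\tilde I_A$ determines a value $(h,\mu)$ of $(H_A,M_A)$. The shares belonging to subsets of $A$ have a distribution determined by $(h,\mu)$. For any other set, $\tilde I_A$ contains at most a proper subvector of its shares, and this is uniform. As $T$ was fixed before the shares were drawn,

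$$
P_x(\tilde I_A=\tilde\imath_A)=C(\tilde\imath_A)\,P_x(H_A=h,\,M_A=\mu),
$$

with $C(\tilde\imath_A)>0$ not depending on $x$. By (10) this is a CG–regression for $A\in\mathcal F\cup\{\Delta\}$. By (11) it is not one for any other non-empty $A$. ∎

## 6 Discussion

When binary responses all depend marginally on the covariates, logistic regressions can be correct in every order only if the responses are independent given the covariates. Table (1) shows that this already fails with one binary and one ternary response. Theorem 3 shows further that the collapsibility of a single regression depends on how finely its categories are recorded. The refinements used there have very many levels, and we have not tried to minimise their number.

We have not classified the totally collapsible regressions whose responses are not regular, and one concrete question remains open. Suppose that an $m\times n$ table is totally collapsible, has distinct slopes, and has dependent responses. Example 2 of § 2.3, enlarged by independent factors, gives such a table whenever $mn$ is not a prime power. Corollary 1 rules out prime powers when one response is free, and hence whenever one response is binary. We do not know whether they are impossible in general.
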